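# Quantum dichotomies of interacting systems beyond first-order asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotically optimal trace-distance error for converting one sequence of full-rank quantum dichotomies into another, without assuming independence or commutativity on either side. The result applies whenever the rescaled Connes cocycles of both sequences converge in moments and the limit algebra of the target is hyperfinite. It identifies the error, away from discontinuities, with the value of a transport problem between the two limits. We apply it to Gibbs-preserving transformations between Gibbs states of finite-range Hamiltonians on $O(n)$ lattice sites. If correlations decay exponentially and the dynamical structure factors converge, these structure factors determine the trade-off between error and work at order $\sqrt n$. Conversion with vanishing error and $o(\sqrt n)$ dissipation is then possible exactly when the variances agree and the structure factors satisfy an explicit family of inequalities. On scales much larger than $\sqrt n$, a classical formula holds whenever the fluctuations have limit laws, with no assumption on correlations. For independent copies, we obtain the second-order error for non-commuting full-rank targets and disprove the small deviation case of a conjecture of Lipka-Bartosik, Chubb, Renes, Tomamichel and Korzekwa.

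## I. Introduction

### A. Comparing statistical models

A quantum dichotomy is a pair of states $(\rho,\sigma)$. One dichotomy is at least as informative as another if a single channel turns the first pair into the second. For commuting pairs, Blackwell's theorem reduces this comparison to hypothesis testing [2]. For non-commuting pairs, testing gives only necessary conditions.

With many independent copies and a small error on the first state, the optimal conversion rate is the ratio of the relative entropies [3,4]. The correction of order $1/\sqrt n$ was found for commuting states in Refs. [5,6]. Lipka-Bartosik, Chubb, Renes, Tomamichel and Korzekwa [1] extended it to arbitrary inputs and commuting targets, and conjectured that their formula holds for all targets. For non-commuting targets, the strong converse exponent in purified distance is known [8]. The second-order term in trace distance, however, is reported as unknown in Ref. [9] even for a trivial input, where the problem is that of smoothing the max-relative entropy.

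### B. Thermodynamics of interacting systems

When $\sigma$ is a Gibbs state, converting dichotomies means changing the state of a system by Gibbs-preserving operations. The second-order term is then the free energy dissipated because the system is finite. It can vanish when the fluctuations of the input match those of the target, an effect called resource resonance [5,7].

Interacting matter does not consist of independent copies, and Ref. [1] names correlated systems and non-commuting targets as two open directions. For ergodic lattice states, the first-order theory was established by Sagawa et al. [10]. At second order, Datta, Pautrat and Rouzé [11] treated hypothesis testing for classes of correlated states. That does not settle conversion, since testing does not characterise it. Methods based on permutation symmetry are also unavailable.

### C. Summary of results

We address both directions at once. Theorem 2 is a limit theorem for general sequences of full-rank dichotomies. It reduces the conversion problem to the computation of correlation functions, and it involves neither the dimension nor a tensor product structure. We then compute these functions for Gibbs states of finite-range Hamiltonians on $O(n)$ sites.

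| Scale of work | Assumptions | Error determined by | Result |
|---|---|---|---|
| $\sqrt n$ | Clustering, convergent structure factors | The two structure factors | Theorem 3 |
| $\sqrt n$ | The same, with a commuting target | The two variances | Theorem 3, Lemma 1 |
| $\gg\sqrt n$ | Existence of limit laws | The two limit laws | Theorem 4 |

Theorem 5 characterises resonance in the setting of the first row. All results concern a fixed or vanishing error and allow global Gibbs-preserving channels. We make no claim about thermal operations or error exponents.

Several ingredients have earlier sources. Our notion of convergence adapts that of Guţă and Jenčová [12], who used moments of Connes cocycles for local statistical models. The Gaussian limits are fluctuation algebras in the sense of Goderis, Verbeure and Vets [13]. The inequalities in Theorem 5 involve the family of Fisher informations that Yamaguchi and Tajima [14] showed to govern i.i.d. conversion in the resource theory of asymmetry. We obtain their sufficiency from an interpolation theorem of Ameur [15].

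Section II sets out the framework, Section III states the results, and Section IV discusses them. The proofs are in Section V and Appendix A.

## II. Framework

Physical systems are finite-dimensional, and both states of every dichotomy have full rank. Logarithms are natural, $D$ and $V$ denote the relative entropy and its variance, and $\Phi$ is the standard normal distribution function. A *subchannel* is a completely positive (CP), trace non-increasing map. The letter $C$ denotes constants independent of $n$.

### A. Quantum dichotomies and work

For two dichotomies and $w\in\mathbb R$, define

$$
\epsilon(w):=\min\left\{\mathrm{Tr}\,(\rho_2-\mathcal E(\rho_1))_+ \;:\; \mathcal E\text{ a subchannel},\ \mathcal E(\sigma_1)\le e^{-w}\sigma_2\right\}. \tag{1}
$$

This is the optimal trace-distance error of the work-assisted Gibbs-preserving transformation, with $w$ the extracted work in units of $k_BT$. To see this, take a battery whose Gibbs state $\gamma$ has $\gamma_1/\gamma_0=e^{-w}$, and consider

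$$
(\rho_1\otimes|0\rangle\langle0|,\ \sigma_1\otimes\gamma)\longrightarrow(\rho_2\otimes|1\rangle\langle1|,\ \sigma_2\otimes\gamma),
$$

with the second state mapped exactly. Restricting such a channel to the battery transition $0\to1$ gives a feasible $\mathcal E$. Conversely, a feasible $\mathcal E$ becomes such a channel when the missing trace is sent to the state proportional to the missing part of $\sigma_2\otimes\gamma$. Neither step increases the error. The same completion shows that $\epsilon(0)$ is the optimal error without a battery.

For sequences of dichotomies we write $\epsilon_n(w)$.

### B. Lattice systems

A *local Gibbs sequence* consists of dichotomies

$$
\rho_n\propto e^{-H_n},\qquad \sigma_n\propto e^{-H'_n}
$$

on subsets of $\mathbb Z^{\mathsf d}$ with at most $Cn$ sites. Each Hamiltonian is a sum over sites $x$ of terms of norm at most $C$, supported within distance $C$ of $x$. Temperatures are absorbed into the Hamiltonians. We do not require translation invariance or $[H_n,H'_n]=0$. Such a pair describes, for example, an equilibrated system just after a quench.

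The sequence is *clustering* if, for large $n$,

$$
|\mathrm{Tr}\,\rho_nAB-\mathrm{Tr}\,\rho_nA\;\mathrm{Tr}\,\rho_nB|\le n^{-2}\|A\|\|B\| \tag{2}
$$

whenever the supports of $A$ and $B$ are at least $(\ln n)^2$ apart. Nothing is assumed about correlations in $\sigma_n$.

Exponential decay of correlations with a polynomial prefactor implies (2). It therefore holds at high temperature in every dimension [16, Theorem 2]. It also holds for open translation-invariant chains at every positive temperature. There, the mutual information across a gap decays exponentially in the length of the gap, uniformly in the system size [17], and one applies Pinsker's inequality to each gap.

Let $\ell=\ln\rho_n-\ln\sigma_n-D(\rho_n\|\sigma_n)$, and diagonalise $\rho_n=\sum_jp_j|j\rangle\langle j|$. The *structure factor* is the measure

$$
\nu_n:=\frac1n\sum_{i,j}p_j\,|\langle i|\ell|j\rangle|^2\,\delta_{\ln(p_j/p_i)}. \tag{3}
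$$

It is the dynamical structure factor of $H'_n-H_n$ at zero wave vector, under the dynamics of $H_n$. Its mass is $V(\rho_n\|\sigma_n)/n$. It obeys detailed balance, $d\nu_n(-\omega)=e^{-\omega}d\nu_n(\omega)$, and so do its weak limits.

We will assume that $\nu_n$ converges weakly. In the two cases above, this amounts at most to passing to a subsequence. Indeed, the mass and the second moment of $\nu_n$ are $1/n$ times the variances of $H_n'-H_n$ and $i[H_n,H'_n]$, and both are bounded there.

### C. Limit models

We use standard modular theory [18]. A von Neumann algebra $M$ with a faithful normal state $\varphi$ acts on a Hilbert space with a cyclic and separating vector $\Omega$. The modular operator $\Delta$ and conjugation $J$ satisfy $J\Delta^{1/2}a\Omega=a^\dagger\Omega$ and $JMJ=M'$. We write

$$
\alpha_r(a):=\Delta^{ir}a\Delta^{-ir},\qquad \xi a:=Ja^\dagger J\xi .
$$

For matrices, $\Omega=\rho^{1/2}$ lies in Hilbert–Schmidt space, $\xi a$ is the matrix product, and $\alpha_r(a)=\rho^{ir}a\rho^{-ir}$.

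A *limit model* is a triple $(M,\varphi,L)$, where $L$ is a self-adjoint operator affiliated with $M$ and the unitaries $\alpha_r(e^{itL})$ generate $M$. It is *hyperfinite* if $M$ is generated by an increasing sequence of finite-dimensional subalgebras.

Fix a scale $s_n\to\infty$ and centring constants $d_n$. Set

$$
\hat\sigma_n:=e^{d_n}\sigma_n,\qquad u_n(t):=\rho_n^{it/s_n}\hat\sigma_n^{-it/s_n},\qquad \alpha^n_r(a):=\rho_n^{ir}a\rho_n^{-ir}.
$$

Thus $u_n$ is a rescaled Connes cocycle. We say that $(\rho_n,\sigma_n)$ *converges* to $(M,\varphi,L)$ if

$$
\mathrm{Tr}\,\rho_n\prod_{j=1}^k\alpha^n_{r_j}(u_n(t_j))^{\pm1}\longrightarrow\varphi\Big(\prod_{j=1}^k\alpha_{r_j}(e^{it_jL})^{\pm1}\Big) \tag{4}
$$

for all $k$, all real $r_j,t_j$ and all choices of signs. The cocycle time is rescaled, while the modular time $r$ is not.

Given two limit models, call a normal CP map $\mathcal T:M_2\to M_1$ *$\mu$-admissible* if

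$$
\mathcal T(1_{L_2+\mu>x})\le 1_{L_1>x}\qquad\text{for all }x\in\mathbb R. \tag{5}
$$

This implies $\mathcal T(1)\le1$. Define the non-decreasing function

$$
\mathcal S(\mu):=\inf_{\mathcal T\ \mu\text{-admissible}}\ \sup_{0\le b\le1}\big[\varphi_2(b)-\varphi_1(\mathcal T(b))\big]. \tag{6}
$$

### D. Gaussian models

Let $\nu$ be a finite measure obeying detailed balance. Put $f^\sharp(\omega):=\overline{f(-\omega)}$ and $\mathcal K_\nu:=\{f\in L^2(\nu):f^\sharp=f\}$. On the bosonic Fock space over $L^2(\nu)$, let $X(f)=a(f)+a^\dagger(f)$ and $W(f)=e^{iX(f)}$. The *Gaussian model* of $\nu$ is

$$
M=\{W(f):f\in\mathcal K_\nu\}'',\qquad \varphi=\text{the vacuum state},\qquad L=X(1).
$$

The law of $L$ is normal, with mean zero and variance $V=\nu(\mathbb R)$.

The vacuum is faithful on $M$, and $\Delta$ is the second quantisation of multiplication by $e^{-\omega}$ [19]. Hence $\alpha_r(W(f))=W(e^{-ir\omega}f)$. By uniqueness of Fourier transforms, the real span of the functions $e^{-ir\omega}$ is dense in $\mathcal K_\nu$, so this is a limit model.

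It is also hyperfinite. Finite-dimensional subspaces of $\mathcal K_\nu$ generate type I algebras, so $M$ is injective, and injective algebras with separable predual are hyperfinite [18, Chapter XVI].

For two Gaussian models we write (6) as $\mathcal S_{\nu_1,\nu_2}$. We also need the structure factor smoothed by a Fermi function,

$$
F_\nu(x):=\int\frac{d\nu(\omega)}{1+e^{\omega-x}}. \tag{7}
$$

## III. Results

### A. The limiting error function

**Lemma 1 (Properties of $\mathcal S$).**

(a) *For any two limit models,*

$$
\mathcal S(\mu)\ge\sup_x\big[\varphi_2(1_{L_2+\mu>x})-\varphi_1(1_{L_1>x})\big], \tag{8}
$$

*with equality if $M_2$ is commutative.*

(b) *For Gaussian models with $V_1+V_2>0$, the function $\mathcal S_{\nu_1,\nu_2}$ is a Lipschitz continuous cumulative distribution function.*

(c) *For Gaussian models and $\mu<0$, we have $\mathcal S_{\nu_1,\nu_2}(\mu)\le2\sqrt{\Phi(\mu/c)}$, where $c\ge0$ is given by*

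$$
c^2:=V_1+V_2-2\sup\Big\{\int g\,d\nu_1\;:\;g\in L^2(\nu_1)\text{ real and even},\ F_{g^2\nu_1}\le F_{\nu_2}\Big\}.
$$

*For $c=0$ the bound is read as zero.*

*Proof.* See Appendix A.

For Gaussian models with positive variances, the right-hand side of (8) is the sesquinormal distribution $S_{V_2/V_1}(\mu/\sqrt{V_1})$ of Ref. [1].

### B. General quantum dichotomies

**Theorem 2 (Limit theorem).** *Suppose that an input sequence and a target sequence converge to limit models on a common scale $s_n$, with centrings $d_{1,n}$ and $d_{2,n}$. Let $w_n=d_{1,n}-d_{2,n}+\mu s_n+o(s_n)$. Then*

$$
\liminf_{n\to\infty}\epsilon_n(w_n)\ge\mathcal S(\mu).
$$

*If the target model is hyperfinite, then also*

$$
\limsup_{n\to\infty}\epsilon_n(w_n)\le\lim_{\mu'\downarrow\mu}\mathcal S(\mu').
$$

*Proof.* See Sections V B and V C.

### C. Interacting systems

**Theorem 3 (Normal fluctuations).** *Let the input and target be clustering local Gibbs sequences whose structure factors converge weakly to $\nu_1$ and $\nu_2$, not both zero. Write $\Delta D_n:=D(\rho_{1,n}\|\sigma_{1,n})-D(\rho_{2,n}\|\sigma_{2,n})$. Then, for every $\mu\in\mathbb R$,*

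$$
\lim_{n\to\infty}\epsilon_n\big(\Delta D_n+\mu\sqrt n+o(\sqrt n)\big)=\mathcal S_{\nu_1,\nu_2}(\mu).
$$

*Proof.* See Section V D.

The largest amount of work extractable with error $\epsilon$ is therefore

$$
\Delta D_n+\sqrt n\;\mathcal S_{\nu_1,\nu_2}^{-1}(\epsilon)+o(\sqrt n)
$$

whenever $\mathcal S_{\nu_1,\nu_2}(\mu)=\epsilon$ has a unique solution. This covers all but countably many $\epsilon\in(0,1)$.

At a critical point or at phase coexistence, clustering can fail and fluctuations can be much larger than $\sqrt n$. The next result requires no decay of correlations.

**Theorem 4 (Anomalous fluctuations).** *Let the input and target be any local Gibbs sequences, and let $s_n/\sqrt n\to\infty$. Suppose that the law of the observable $(\ln\rho_{i,n}-\ln\sigma_{i,n}-d_{i,n})/s_n$ in the state $\rho_{i,n}$ converges weakly to a probability measure $P_i$, for $i=1,2$. Then*

$$
\lim_{n\to\infty}\epsilon_n\big(d_{1,n}-d_{2,n}+\mu s_n+o(s_n)\big)=\sup_x\big[P_2((x-\mu,\infty))-P_1((x,\infty))\big]
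$$

*at every $\mu$ where the right-hand side is continuous.*

*Proof.* See Section V D.

### D. Resonance

We call a conversion *resonant* if $\epsilon_n(w_n)\to0$ for some $w_n=\Delta D_n-o(\sqrt n)$.

**Theorem 5 (Resonance criterion).** *Under the assumptions of Theorem 3, the conversion is resonant if and only if*

$$
V_1=V_2\qquad\text{and}\qquad F_{\nu_1}(x)\le F_{\nu_2}(x)\quad\text{for all }x\in\mathbb R. \tag{9}
$$

*It is resonant in both directions if and only if $\nu_1=\nu_2$.*

*Proof.* See Section V E.

## IV. Discussion and applications

### A. Phenomenological picture

Ref. [1] motivates its formula by treating the resource content as a Gaussian random variable that no allowed process can increase. Condition (5) is the same rule for an operator $L$. The difference is that $L$ need not commute with the state. In a Gaussian model it is a sum of quadratures of thermal oscillators, together with a classical variable if $\nu$ has an atom at zero. The variance gives the total weight of these modes, and $\nu$ also records how close each mode is to being pure.

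Theorem 4 holds because locality confines the non-commutative part of the fluctuations to order $\sqrt n$. On larger scales only the classical part remains.

### B. Independent copies

Tensor powers of full-rank states are clustering local Gibbs sequences, and the unnormalised measure (3) is additive over copies. Let $\nu(\rho\|\sigma)$ denote its value for one copy. Theorem 3 with zero work gives the following.

**Corollary 6 (Non-commuting targets).** *Let $\rho_i\ne\sigma_i$ have full rank, and put $D_i=D(\rho_i\|\sigma_i)$. At rate $R_n=(D_1+\mu/\sqrt n)/D_2+o(1/\sqrt n)$, the optimal error for converting $(\rho_1^{\otimes n},\sigma_1^{\otimes n})$ into $(\rho_2^{\otimes R_nn},\sigma_2^{\otimes R_nn})$ tends to $\mathcal S_{\nu_1,\nu_2}(\mu)$, where*

$$
\nu_1=\nu(\rho_1\|\sigma_1),\qquad \nu_2=\frac{D_1}{D_2}\,\nu(\rho_2\|\sigma_2).
$$

For commuting targets, Lemma 1(a) recovers the small deviation theorem of Ref. [1]. The conjectured extension to all targets is false.

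To see this, take any non-commuting full-rank target and a commuting input with the same ratio $V/D$. Such an input exists, because this ratio takes every positive value on pairs of full-support binary distributions. Then $\nu_1=V_1\delta_0$, while $\nu_2$ has the same mass and is not concentrated at zero. The integrand in (7) is strictly concave in $e^{-\omega}$, and $\int e^{-\omega}d\nu_2=V_2$. Jensen's inequality gives $F_{\nu_2}<F_{\nu_1}$, so $\mathcal S_{\nu_1,\nu_2}(0)>0$ by Theorems 3 and 5. For every smaller positive error, the second-order correction to the rate is negative. The conjecture predicts a positive one.

### C. Resonance phenomena

**Fisher information.** For $q\in(0,1)$, detailed balance gives

$$
V-\frac1qF_\nu\Big(\ln\frac q{1-q}\Big)=q(1-q)\int\frac{(1-e^{-\omega})^2}{1-q+qe^{-\omega}}\,d\nu(\omega).
$$

The right-hand side is the density of the rescaled Fisher information of Ref. [14], for time translations generated by $H'_n$. Gibbs-preserving maps are not covariant and can create coherence [20]. Theorem 5 shows that, with dissipation $o(\sqrt n)$, they nevertheless cannot increase any of these coherence densities. Quantities of this form can be measured by linear response [21].

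**Work-assisted resonance.** Ref. [1] shows that, for commuting targets, work can compensate for choosing the size of the target so that the variances match. For independent copies, changing that size multiplies $\nu_2$ by a constant. The method therefore works for a non-commuting full-rank target exactly when $F_{\nu_1}/V_1\le F_{\nu_2}/V_2$.

**An Ising quench.** On an open chain of $n$ spins, take

$$
H=-K\sum_xZ_xZ_{x+1},\qquad H'=H-h\sum_xX_x,\qquad K\ge0,\ h\neq0.
$$

Bonds are satisfied independently with probability $p=e^K/(2\cosh K)$, and $X_x$ flips two bonds. Hence

$$
\nu=h^2\big[p^2\delta_{4K}+2p(1-p)\delta_0+(1-p)^2\delta_{-4K}\big].
$$

At fixed $h$, all couplings $K$ give the same variance.

Under $\nu/h^2$, the variable $e^{-\omega}$ is a product of two independent mean-one variables with values $e^{\pm2K}$. These increase with $K$ in the convex order, so $F_\nu$ decreases with $K$. Different couplings give different $\nu$. Thus the conversion from $K_1$ to $K_2$ is resonant if and only if $K_1\ge K_2$.

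## V. Derivations

We first develop two tools for passing between a sequence and its limit. We then prove the two halves of Theorem 2, identify the limits of lattice systems, and derive the resonance criterion.

### A. Approximating sequences

Fix a sequence converging to $(M,\varphi,L)$. Consider bounded families $a=(a_1,a_2,\dots;a_\infty)$, where $a_n$ acts on the $n$th system and $a_\infty\in M$. Give them entrywise operations and the supremum norm. Let $\mathfrak A$ be the unital C\*-algebra generated by the families

$$
a_n=\int\alpha^n_r(u_n(t))\,d\chi(t),\qquad a_\infty=\int\alpha_r(e^{itL})\,d\chi(t),
$$

where $r\in\mathbb R$ and $\chi$ is a finite complex measure. This algebra is invariant under the modular flows. By (4) and dominated convergence,

$$
\mathrm{Tr}\,\rho_na_n\to\varphi(a_\infty)\qquad\text{for all }a\in\mathfrak A. \tag{10}
$$

By Kaplansky's density theorem, every element of $M$ is a bounded \*-strong limit of elements $a_\infty$.

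**Lemma 7 (Two-sided convergence).** *For $a,b,a',b'\in\mathfrak A$,*

$$
\langle a_n\rho_n^{1/2}b_n,\ a'_n\rho_n^{1/2}b'_n\rangle\to\langle a_\infty\Omega b_\infty,\ a'_\infty\Omega b'_\infty\rangle .
$$

*Proof.* Put $x=a^\dagger a'$ and $y=b'b^\dagger$. The identity $\lambda^{1/2}=(1+\lambda)\int\lambda^{ir}(2\cosh\pi r)^{-1}dr$ shows that the left-hand side equals

$$
\mathrm{Tr}\,\rho_n^{1/2}x_n\rho_n^{1/2}y_n=\int\frac{\mathrm{Tr}\,\rho_n\big(\alpha_r^n(x_n)y_n+y_n\alpha_r^n(x_n)\big)}{2\cosh\pi r}\,dr .
$$

The spectral theorem for $\Delta$ gives the same formula in $M$. Now apply (10) and dominated convergence. ∎

For real $f\in C_c^\infty(\mathbb R)$, write $f(x)=\int\hat f(t)e^{itx}dt$. Let $\mathbf f\in\mathfrak A$ be the family with $f_n=\int\hat f(t)u_n(t)\,dt$ and $f_\infty=f(L)$.

**Lemma 8 (Testing and smoothing).** *Let $f,g\in C_c^\infty(\mathbb R)$ be real, with $f$ supported in $[y,\infty)$ and $g$ in $(-\infty,x]$. Then, for large $n$,*

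$$
\|f_n\hat\sigma_n^{1/2}\|_2^2\le Ce^{-ys_n},\qquad g_n^\dagger\rho_ng_n\le Cs_n^2e^{xs_n}\hat\sigma_n .
$$

*Proof.* Take spectral decompositions $\rho_n=\sum p_iP_i$ and $\hat\sigma_n=\sum q_jQ_j$. Then

$$
f_n=\sum_{i,j}f\big(s_n^{-1}\ln(p_i/q_j)\big)P_iQ_j .
$$

The operators $P_iQ_j$ are orthogonal in Hilbert–Schmidt space, and $q_j\le e^{-ys_n}p_i$ in every non-zero term. This proves the first bound.

The same expansion gives $\rho_n^{1/2}g_n\hat\sigma_n^{-1/2}=h_n$, where $h(z)=g(z)e^{s_nz/2}$. The second bound follows from

$$
\|h_n\|\le\|\hat h\|_{L^1}\le C(\|h\|_{L^2}+\|h'\|_{L^2})\le Cs_ne^{xs_n/2}. \qquad ∎
$$

### B. Optimality

Let $\mathcal E_n$ be optimal in (1), so that

$$
\mathcal E_n(\hat\sigma_{1,n})\le e^{-\mu s_n+o(s_n)}\hat\sigma_{2,n}. \tag{11}
$$

Choose a free ultrafilter $\mathcal U$ along which $\epsilon_n(w_n)$ tends to its lower limit $\epsilon_*$. We construct a $\mu$-admissible map with error at most $\epsilon_*$.

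**The limit map.** For $b\in\mathfrak A_2$, define an operator $\mathcal T_0(b)$ on the Hilbert space of $M_1$ by

$$
\langle a_\infty\Omega c_\infty,\ \mathcal T_0(b)\,a'_\infty\Omega c'_\infty\rangle:=\lim_{\mathcal U}\langle a_n\rho_{1,n}^{1/2}c_n,\ \mathcal E_n^\dagger(b_n)\,a'_n\rho_{1,n}^{1/2}c'_n\rangle ,
$$

where $a,c,a',c'\in\mathfrak A_1$. By Lemma 7, the norms of linear combinations of these vectors converge. Hence $\mathcal T_0(b)$ is well defined, and $\mathcal T_0$ is CP and contractive. By construction, $\mathcal T_0(b)$ commutes with right multiplication by every $c_\infty$. It therefore lies in $(JM_1J)'=M_1$.

For $0\le b\le1$, equation (10) gives

$$
\varphi_2(b_\infty)-\varphi_1(\mathcal T_0(b))=\lim_{\mathcal U}\mathrm{Tr}\,b_n\big(\rho_{2,n}-\mathcal E_n(\rho_{1,n})\big)\le\epsilon_* . \tag{12}
$$

**Its normal part.** Extend both $\mathcal T_0$ and $b\mapsto b_\infty$ normally to the bidual $\mathfrak A_2^{**}$. The bound in (12) persists, by Kaplansky's theorem. There is a central projection $z$ such that $b\mapsto b_\infty$ restricts to an isomorphism $z\mathfrak A_2^{**}\to M_2$. Let $\iota$ be its inverse, and put $\mathcal T=\mathcal T_0\circ\iota$.

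This map is normal, CP and subunital, and its error in (6) is at most $\epsilon_*$. For $b\ge0$ we also have $\mathcal T(b_\infty)=\mathcal T_0(zb)\le\mathcal T_0(b)$.

**Admissibility.** Let $x<y+\mu$, and take real $g\in C_c^\infty((-\infty,x))$ and $f\in C_c^\infty((y,\infty))$. Form $g_n$ on the input and $f_n$ on the target. Lemma 8 and (11) give

$$
\mathrm{Tr}\,f_n^\dagger f_n\,\mathcal E_n(g_n^\dagger\rho_{1,n}g_n)\le e^{(x-\mu-y)s_n+o(s_n)}\to0 .
$$

Thus $\varphi_1\big(g(L_1)\mathcal T_0(\mathbf f^\dagger\mathbf f)g(L_1)\big)=0$. Since $\varphi_1$ is faithful, $\mathcal T(f(L_2)^2)\,g(L_1)=0$. Letting $f$ and $g$ increase to indicator functions yields

$$
\mathcal T(1_{L_2>y})\le1_{L_1\ge x}.
$$

Given $x_0$, apply this with $x_0<x<y+\mu$, and let $y\downarrow x_0-\mu$. Normality gives (5) at $x_0$. Hence $\mathcal S(\mu)\le\epsilon_*$. ∎

### C. Achievability

The protocol passes through a quantum memory $\mathbb C^m$ whose dimension does not depend on $n$. We denote its matrix algebra by $\mathbb M_m$ and identify positive functionals on it with density matrices. The first stage maps the input into the memory.

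**Lemma 9 (Distillation).** *Let $(\rho_n,\sigma_n)$ converge to $(M,\varphi,L)$. Let $e_a\in\mathbb M_m$ be mutually orthogonal projections, let $z_a\in\mathbb R$, and let $\Psi:\mathbb M_m\to M$ be CP and subunital, with*

$$
\Psi(e_a)\le1_{L>z_a},\qquad \Psi\Big(1-\sum_ae_a\Big)=0 .
$$

*For every $\eta>0$ there are subchannels $\mathcal D_n$ such that, for large $n$,*

$$
\|\mathcal D_n(\rho_n)-\varphi\circ\Psi\|_1\le\eta,\qquad \mathcal D_n(\hat\sigma_n)\le C\sum_ae^{-z_as_n}e_a .
$$

*Proof.* Discard the range of $1-\sum_ae_a$. Choose a basis adapted to the $e_a$, and put $z(i)=z_a$ when $|i\rangle$ lies in the range of $e_a$. Factorising the Choi matrix gives

$$
\Psi(|i\rangle\langle j|)=\sum_lk_{li}^\dagger k_{lj},\qquad k_{li}=k_{li}1_{L>z(i)}\in M.
$$

Arrange the $k_{li}$ in one column $\mathsf V^0$, ordered so that $z(i)$ is non-increasing. This column is a contraction, because $\Psi(1)\le1$.

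We can approximate $\mathsf V^0$, boundedly and \*-strongly, by columns $\mathsf V_\infty$, where $\mathsf V$ has entries $c_{li}\mathbf f_i$ with $c_{li}\in\mathfrak A$ and $f_i\in C_c^\infty((z(i),\infty))$. These columns need not be contractions. We normalise them so that no row receives a contribution from a row with smaller $z$.

Take the Cholesky factorisation

$$
1+(\mathsf V\mathsf V^\dagger-1)_+=\mathsf Z\mathsf Z^\dagger,
$$

where $\mathsf Z$ is lower triangular over $\mathfrak A$ with positive invertible diagonal entries. Set $\mathsf V'=\mathsf Z^{-1}\mathsf V$. Since $\mathsf V\mathsf V^\dagger\le\mathsf Z\mathsf Z^\dagger$, the column $\mathsf V'$ is a contraction.

The map $\mathsf V\mapsto\mathsf V'$ consists of finitely many algebraic operations and continuous functions of self-adjoint operators. All Schur complements that are inverted are at least $1$. The map therefore acts separately on each index $n\le\infty$, and on $M$ it is \*-strongly continuous on bounded sets. It also fixes contractions. Hence $\mathsf V'_\infty$ approaches $\mathsf V^0$ as $\mathsf V_\infty$ does.

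Let $k'_{li}$ be the entries of $\mathsf V'$, and define a subchannel by

$$
\mathcal D_n^\dagger(|i\rangle\langle j|)=\sum_l(k'^{\,\dagger}_{li}k'_{lj})_n .
$$

For a sufficiently good approximation, (10) gives the first claim.

Because $\mathsf Z^{-1}$ is lower triangular, each $k'_{li}$ is a finite sum of terms $c\,\mathbf f_j$ with $c\in\mathfrak A$ and $z(j)\ge z(i)$. By Lemma 8, $\langle i|\mathcal D_n(\hat\sigma_n)|i\rangle\le Ce^{-z(i)s_n}$. A positive $m\times m$ matrix is at most $m$ times its diagonal, which gives the second claim. ∎

The second stage prepares the target from the memory. We will use the following formula, valid for $b\in M$ and $t>0$:

$$
K_t(b):=\inf_{y\in M}\big[\varphi((b-y)^\dagger(b-y))+t\,\varphi(yy^\dagger)\big]=\Big\langle b\Omega,\frac{t\Delta}{1+t\Delta}\,b\Omega\Big\rangle . \tag{13}
$$

It follows from the spectral theorem, since $M\Omega$ is a core for $\Delta^{1/2}$.

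**Lemma 10 (Formation).** *Let $(\rho_n,\sigma_n)$ converge to a hyperfinite model $(M,\varphi,L)$, and let $\delta,\eta\in(0,1)$. There are an integer $m$, mutually orthogonal projections $e_a\in\mathbb M_m$, numbers $x_a$, a subunital CP map $\Gamma:\mathbb M_m\to M$, and subchannels $\mathcal P_n$ with input $\mathbb C^m$, such that*

$$
\Gamma(e_a)\le1_{L>x_a},\qquad\Gamma\Big(1-\sum_ae_a\Big)=0,
$$

*and, for large $n$,*

$$
\mathcal P_n(e_a)\le e^{(x_a+2\delta)s_n}\hat\sigma_n,\qquad \|\mathcal P_n(\varphi\circ\Gamma)-\rho_n\|_1\le7\eta .
$$

*Proof.* **Step 1: discretising $L$.** Choose finitely many disjoint intervals $I_a=(x_a,x_a+\delta)$, labelled by positive integers, and smooth functions $0\le g_a\le1$ supported in $I_a$, with $\|\sum_ag_a(L)\Omega-\Omega\|<\eta$. A grid that avoids the atoms of the law of $L$ makes this possible.

Let $N_k$ be increasing finite-dimensional unital subalgebras generating $M$. Approximate $\sum_aa\,1_{I_a}(L)$ strongly by uniformly bounded self-adjoint elements of $\bigcup_kN_k$. Their spectral projections for the intervals $(a-\frac12,a+\frac12)$ converge strongly to $1_{I_a}(L)$. We obtain orthogonal projections $e_a\in N_{k_0}$ with

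$$
\Big\|\sum_ae_ag_a(L)\Omega-\Omega\Big\|<\eta,\qquad\Big\|\sum_ag_a(L)e_a\Omega-\Omega\Big\|<\eta . \tag{14}
$$

**Step 2: choosing the memory.** Realise each $N_k$ as an algebra of block-diagonal matrices, and let $\psi_k\in N_k$ be the density matrix of $\varphi|_{N_k}$. For $k\ge k_0$, put $y_{a,k}=\psi_k^{-1/2}e_a\psi_k^{1/2}$. We claim that

$$
\Omega y_{a,k}\to e_a\Omega\qquad\text{as }k\to\infty. \tag{15}
$$

This is a form of martingale convergence (compare Ref. [22]), which we prove directly.

For $b\in\bigcup_kN_k$, the infimum (13) taken over $N_k$ decreases to the infimum over $M$, by \*-strong density. All these infima are at most $\|b\|^2\min(1,t)$. Integrate against $t^{-3/2}dt/\pi$, which turns $t\lambda/(1+t\lambda)$ into $\lambda^{1/2}$, and polarise. This gives

$$
\langle\Omega b,\Omega y_{a,k}\rangle=\mathrm{Tr}\,\psi_k^{1/2}b^\dagger\psi_k^{1/2}e_a\ \to\ \langle b\Omega,\Delta^{1/2}e_a\Omega\rangle=\langle\Omega b,e_a\Omega\rangle .
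$$

The vectors $\Omega b$ are dense, and $\|\Omega y_{a,k}\|^2=\varphi(e_a)=\|e_a\Omega\|^2$. This proves (15).

Fix $k$ so large that, writing $N=N_k$, $\psi=\psi_k$ and $y_a=y_{a,k}$,

$$
\Big\|\sum_ag_a(L)\,\Omega\,y_a-\Omega\Big\|<\eta . \tag{16}
$$

We have $N\subset\mathbb M_m$ for some $m$. For $X\in\mathbb M_m$, let $\bar X\in N$ be its block-diagonal part.

**Step 3: the map $\Gamma$.** Put $G=\sum_ae_ag_a(L)$ and $\Gamma(X)=G^\dagger\bar XG$. Then $\Gamma(e_a)=g_a(L)e_ag_a(L)\le1_{I_a}(L)$, and $\Gamma$ annihilates $1-\sum_ae_a$. In particular, $\Gamma$ is subunital. By (14),

$$
\|\varphi\circ\Gamma-\psi\|_1\le2\eta . \tag{17}
$$

**Step 4: the maps $\mathcal P_n$.** We insert the smoothing operators of Lemma 8 into an approximate Petz recovery map [23]. Choose a CP map $B:\mathbb M_m\to\mathfrak A$ such that $B(X)_\infty$ approximates $\psi^{-1/2}\bar X\psi^{-1/2}$. To find one, factorise the Choi matrix and approximate the entries of the factor. Also choose $Y_a\in\mathfrak A$ such that $Y_{a,\infty}$ approximates $y_a$. These approximations are bounded and \*-strong. They are made after everything above is fixed, so they can be as accurate as we need.

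Define the CP map

$$
\mathcal P_n^0(X):=\sum_{a,b}g_{a,n}^\dagger\,\rho_n^{1/2}B(e_aXe_b)_n\,\rho_n^{1/2}\,g_{b,n}.
$$

The functions $g_a$ have disjoint supports. For $X\ge0$, Lemma 7 therefore gives

$$
\lim_n\mathrm{Tr}\,\mathcal P_n^0(X)=\sum_a\langle\Omega,\ g_a(L)^2\,\Omega\,B(e_aXe_a)_\infty\rangle\le\sum_a\varphi\big(B(e_aXe_a)_\infty\big).
$$

For an accurate $B$, this is at most $(1+\eta/2)\mathrm{Tr}\,X$. Since $\mathbb M_m$ is finite-dimensional, $\mathcal P_n:=\mathcal P_n^0/(1+\eta)$ is a subchannel for large $n$.

Lemma 8 gives

$$
\mathcal P_n(e_a)\le\|B(e_a)\|\,g_{a,n}^\dagger\rho_ng_{a,n}\le Cs_n^2e^{(x_a+\delta)s_n}\hat\sigma_n,
$$

which implies the required operator bound.

Finally, put $\xi_n=\sum_ag_{a,n}^\dagger\rho_n^{1/2}Y_{a,n}$ and $c_{ab}=B(e_a\psi e_b)-Y_aY_b^\dagger$. Hölder's inequality and (10) give

$$
\limsup_n\|\mathcal P_n^0(\psi)-\xi_n\xi_n^\dagger\|_1\le\sum_{a,b}\|\mathbf g_a\|\,\|\mathbf g_b\|\,\|c_{ab,\infty}\Omega\| .
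$$

This can be made smaller than $\eta$, because $y_ay_b^\dagger=\psi^{-1/2}e_a\psi e_b\psi^{-1/2}$. By Lemma 7 and (16), we can also ensure that $\lim_n\|\xi_n-\rho_n^{1/2}\|_2<\eta$. Thus $\|\mathcal P_n^0(\psi)-\rho_n\|_1\le4\eta$ for large $n$. The normalisation adds at most $\eta$, and (17) adds at most $2\eta$. ∎

**Proof of the upper bound in Theorem 2.** Fix $\mu'>\mu$ and a $\mu'$-admissible map $\mathcal T$, and put $\delta=(\mu'-\mu)/3$. Apply Lemma 10 to the target. By (5), the map $\Psi=\mathcal T\circ\Gamma$ satisfies the hypotheses of Lemma 9 for the input, with $z_a=x_a+\mu'$.

The subchannel $\mathcal E_n=\mathcal P_n\circ\mathcal D_n$ obeys

$$
\mathcal E_n(\hat\sigma_{1,n})\le C\sum_ae^{-(x_a+\mu')s_n}e^{(x_a+2\delta)s_n}\hat\sigma_{2,n}\le Ce^{-(\mu+\delta)s_n}\hat\sigma_{2,n}.
$$

It is therefore feasible at $w_n$ for large $n$. The functional $\mathrm{Tr}(\cdot)_+$ is subadditive and does not increase under subchannels. Since $\Gamma$ is positive and subunital,

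$$
\mathrm{Tr}\big(\rho_{2,n}-\mathcal E_n(\rho_{1,n})\big)_+\le8\eta+\sup_{0\le b\le1}\big[\varphi_2(b)-\varphi_1(\mathcal T(b))\big]
$$

for large $n$. Take $n\to\infty$ and $\eta\to0$, optimise over $\mathcal T$, and let $\mu'\downarrow\mu$. ∎

### D. Fluctuations of lattice systems

We now verify (4), dropping the index $n$ where convenient. With $\ell=\ln\rho-\ln\hat\sigma$, we have

$$
\frac{d}{dt}u(t)=\frac is\,\alpha_{t/s}(\ell)\,u(t),\qquad u(t)^\dagger=\alpha_{t/s}(u(-t)). \tag{18}
$$

#### 1. Normal fluctuations

**Proof of Theorem 3.** Take $s_n=\sqrt n$ and $d_n=D(\rho_n\|\sigma_n)$. By Theorem 2 and Lemma 1(b), it suffices to show that a clustering local Gibbs sequence with $\nu_n\to\nu$ converges to the Gaussian model of $\nu$. We use an operator version of Tikhomirov's characteristic function method [24].

Write $\langle\cdot\rangle$ for the expectation in $\rho_n$. Here $\ell=\sum_x\ell_x$, with $\ell_x$ bounded, local and centred. By (18), each product in (4) is the endpoint $U(T)$ of an evolution

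$$
U'(t)=iA(t)U(t),\qquad U(0)=1,\qquad A(t)=\frac{\varsigma(t)}{\sqrt n}\,\alpha_{r_n(t)}(\ell).
$$

The time $T$ is fixed, $\varsigma(t)=\pm1$ is a step function, and $r_n$ converges uniformly to a step function $r$. By (3) and weak convergence,

$$
\langle A(t)A(t')\rangle\to\kappa(t,t'):=\varsigma(t)\varsigma(t')\int e^{i(r(t)-r(t'))\omega}\,d\nu(\omega) \tag{19}
$$

uniformly in $t,t'$. By the Weyl relations, the corresponding expectation in the Gaussian model is

$$
\exp\Big(-\int_0^T\!dt\int_0^t\!dt'\,\kappa(t,t')\Big). \tag{20}
$$

Put $R=(\ln n)^2$. By the Lieb–Robinson bound [25], for bounded $r$ the operator $\alpha_r(\ell_x)$ is within $Ce^{-R/C}$ of a Hermitian operator supported within distance $R$ of $x$. This error is smaller than any power of $n$. After recentring, we may thus assume that

$$
A(t)=n^{-1/2}\sum_xa_x(t),
$$

with each $a_x(t)$ bounded, Hermitian, centred and supported within distance $R$ of $x$.

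Let $\theta=R^{\mathsf d}/\sqrt n$ and $A_x=n^{-1/2}\sum_{|y-x|\le3R}a_y$. Let $U_x$ be the evolution generated by $A-A_x$. Duhamel's formula reads

$$
U(t)=U_x(t)+i\int_0^tU(t)U(t')^\dagger A_x(t')U_x(t')\,dt' .
$$

We have $\|A_x\|=O(\theta)$, and so $\|U-U_x\|=O(\theta)$. Only nearby terms contribute to $[A(t''),A_x(t')]$, so this commutator has norm $O(\theta^2)$. The same then holds for $[U(t)U(t')^\dagger,A_x(t')]$. It follows that

$$
U(t)=U_x(t)+i\int_0^tA_x(t')\,dt'\;U(t)+O(\theta^2). \tag{21}
$$

The supports of $a_x$ and $U_x$ are at least $R$ apart, so (2) gives $\langle a_xU_x\rangle=O(n^{-2})$. Next, replace $U$ by the evolution generated by the terms with $|y-x|>6R$, apply (2), and undo the replacement. This gives

$$
\langle a_x(t)A_x(t')U(t)\rangle=\langle a_x(t)A_x(t')\rangle\,\langle U(t)\rangle+O(\theta^2).
$$

Equation (2) also gives $n^{-1/2}\sum_x\langle a_x(t)A_x(t')\rangle=\langle A(t)A(t')\rangle+o(1)$.

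Insert (21) into $\frac d{dt}\langle U\rangle=in^{-1/2}\sum_x\langle a_xU\rangle$. Since $\sqrt n\,\theta^2\to0$, these estimates and (19) yield

$$
\frac d{dt}\langle U(t)\rangle=-\langle U(t)\rangle\int_0^t\kappa(t,t')\,dt'+o(1),
$$

uniformly in $t$. By Gronwall's inequality, $\langle U(T)\rangle$ converges to (20). ∎

#### 2. Anomalous fluctuations

**Proof of Theorem 4.** We show that each sequence converges to the commutative model on $L^\infty(P_i)$ in which $L$ is the coordinate function. This model is hyperfinite, so Theorem 2 and Lemma 1(a) then give the result.

By locality, $\|[H,\ell]\|$ and $\|[\ell,[\ell,H]]\|$ are $O(n)$. Put $v(t)=e^{it\ell/s}$. The first bound and (18) give

$$
\|u(t)-v(t)\|=O(n/s^2)\to0 .
$$

For fixed $t$, consider the probability measure $\pi_n=\sum_{i,j}p_j|\langle i|v|j\rangle|^2\delta_{\ln(p_j/p_i)}$. Unitarity of $v$ gives $\int e^{-\omega}d\pi_n=1$. Hence

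$$
\int(\omega+e^{-\omega}-1)\,d\pi_n=\mathrm{Tr}\,\rho\,(v^\dagger Hv-H)=O(n/s^2).
$$

The last step is a Taylor expansion whose linear term vanishes, because $\mathrm{Tr}\,\rho[\ell,H]=0$. The integrand is non-negative and bounded away from zero outside each neighbourhood of $\omega=0$. Thus $\pi_n\to\delta_0$, and

$$
\|(\alpha_r(v)-v)\rho^{1/2}\|_2^2=\int|e^{-ir\omega}-1|^2\,d\pi_n\to0 .
$$

Now apply a product $\prod_j\alpha_{r_j}(v(t_j))$ to $\rho^{1/2}$. With vanishing error, we may change the modular time of the last factor to that of its neighbour and merge the two. By induction, the expectation of the product has the same limit as $\mathrm{Tr}\,\rho\,v(\sum_jt_j)$. This limit is $\int e^{ix\sum_jt_j}dP_i(x)$, which proves (4). ∎

### E. Resonance

**Proof of Theorem 5.** By Theorem 3, resonance is equivalent to $\mathcal S_{\nu_1,\nu_2}(0)=0$.

If (9) holds, then $g=1$ is feasible in Lemma 1(c), so $c=0$. Hence $\mathcal S_{\nu_1,\nu_2}$ vanishes for $\mu<0$, and by continuity at $\mu=0$.

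Conversely, take $0$-admissible maps whose errors tend to zero, and let $\mathcal T$ be a cluster point in the pointwise weak\* topology. It is CP and subunital, satisfies (5), and obeys $\varphi_1\circ\mathcal T\ge\varphi_2$. Comparing values at the identity gives $\varphi_1\circ\mathcal T=\varphi_2$ and $\mathcal T(1)=1$.

By (5), the law of $L_1$ stochastically dominates that of $L_2$. Both laws have mean zero, so they coincide, and $V_1=V_2$. Since $\varphi_1$ is faithful, (5) must then hold with equality. Therefore $\mathcal T(f_k(L_2))=f_k(L_1)$ for the truncations $f_k(x)=\max(-k,\min(x,k))$.

The Schwarz inequality $\mathcal T(y)^\dagger\mathcal T(y)\le\mathcal T(y^\dagger y)$ and the variational formula (13) give

$$
K_t(f_k(L_1))\le K_t(f_k(L_2)).
$$

As $k\to\infty$, the vector $f_k(L_i)\Omega$ tends to $L_i\Omega$. This is the one-particle vector $1\in L^2(\nu_i)$, on which $\Delta$ acts as multiplication by $e^{-\omega}$. The two sides therefore tend to $F_{\nu_1}(\ln t)$ and $F_{\nu_2}(\ln t)$, proving (9).

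Resonance in both directions is thus equivalent to $F_{\nu_1}=F_{\nu_2}$. The derivative $F_\nu'$ is the convolution of $\nu$ with the logistic density, whose Fourier transform has no zeros. Hence $F_\nu$ determines $\nu$. ∎

## VI. Conclusions and outlook

For convergent sequences of full-rank dichotomies with a hyperfinite target limit, the conversion error is determined by the moments of the Connes cocycle, away from discontinuities. For clustering Gibbs states, these moments reduce to the dynamical structure factor. It is then a complete invariant of conversion with $o(\sqrt n)$ dissipation in both directions, and the relative entropy variance is its total mass.

Three questions remain open. First, for non-commuting targets we know $\mathcal S_{\nu_1,\nu_2}$ through the variational formula (6) and the bounds of Lemma 1, but we have no closed form. Second, our protocols use global Gibbs-preserving channels, and restricting them to thermal operations or local circuits may change the answer. Third, the proofs give no speed of convergence, so they do not reach the moderate and large deviation regimes.

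## Appendix A: Proof of Lemma 1

**Part (a).** Taking $b=1_{L_2+\mu>x}$ in (6) and using (5) gives (8).

If $M_2$ is commutative, its modular flow is trivial, so $M_2$ consists of the bounded functions of $L_2$. Let $G_1$ and $G_2$ be the distribution functions of $L_1$ and $L_2+\mu$. Let $e=\sup_x[G_1(x)-G_2(x)]$, which is the right-hand side of (8). The quantile functions satisfy $G_2^{-1}(u-e)\le G_1^{-1}(u)$ for $e<u<1$.

Measure $L_1$, and use extra randomness to write the outcome as $G_1^{-1}(u)$ with $u$ uniform. Abort if $u\le e$, and otherwise output $L_2=G_2^{-1}(u-e)-\mu$. The output law is dominated by the law of $L_2$ and has mass $1-e$. This defines a normal $\mu$-admissible map with error $e$.

**Part (c).** We use the following theorem of Ameur [15]. A couple of Hilbert spaces is regular if its intersection is dense in both members. Its quadratic $K$-functional is

$$
K(t,f)=\inf_{f=f_0+f_1}\big(\|f_0\|_0^2+t\|f_1\|_1^2\big).
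$$

*If elements $f$ and $g$ of two regular Hilbert couples satisfy $K(t,g)\le K(t,f)$ for all $t>0$, then there is a linear map $T$ with $Tf=g$ that is a contraction on both members.*

For the regular couple $(L^2(\nu),L^2(e^{-\omega}\nu))$, pointwise minimisation gives $K(t,f)=F_{|f|^2\nu}(\ln t)$. For each feasible $g$ there is therefore such a map $T$, from the couple of $\nu_2$ to that of $\nu_1$, with $T1=g$.

By detailed balance, $\sharp$ exchanges the two norms of each couple. It also fixes $1$ and $g$. Replacing $T$ by $\frac12(T+\sharp T\sharp)$, we may thus assume that $T\mathcal K_{\nu_2}\subset\mathcal K_{\nu_1}$.

Let $E=(1-T^\dagger T)^{1/2}$ on $L^2(\nu_2)$. The isometry $f\mapsto Tf\oplus Ef$ induces a normal homomorphism $j$ with

$$
j(W(f))=W(Tf)\otimes W(Ef).
$$

It maps $M_2$ into the tensor product of $M_1$ with all bounded operators on the second Fock space. The joint vacuum $\Omega$ satisfies $\langle\Omega,j(b)\Omega\rangle=\varphi_2(b)$.

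The fields $L_1=X(1\oplus0)$ and $j(L_2)=X(g\oplus E1)$ commute strongly, because $\int g\,d\nu_1$ is real. Their difference is a centred Gaussian of variance

$$
c_g^2=V_1+V_2-2\int g\,d\nu_1 .
$$

Let $\Pi$ be the joint spectral projection for the event $j(L_2)+\mu\le L_1$. Let $\mathcal T(b)$ be the vacuum expectation of $\Pi j(b)\Pi$ over the second factor. Since $\Pi\,j(1_{L_2+\mu>x})\,\Pi\le1_{L_1>x}$, this map is $\mu$-admissible. Its error is at most

$$
2\|\Omega-\Pi\Omega\|=2\sqrt{\Phi(\mu/c_g)}.
$$

Optimising over $g$ proves (c).

**Part (b).** The limit $1$ at $+\infty$ follows from (a). The limit $0$ at $-\infty$ follows from (c), in which $g=0$ is always feasible.

For continuity, take a Gaussian model with $V>0$, and let $f_h$ be the constant function $-ih/(2V)$. Conjugation by $W(f_h)$ multiplies each Weyl operator by a phase. It therefore defines an automorphism $\tau_h(b)=W(f_h)^\dagger bW(f_h)$ of $M$, with $\tau_h(L)=L+h$. The trace distance between $\varphi\circ\tau_h$ and $\varphi$ is at most

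$$
\sqrt{1-e^{-\|f_h\|^2}}\le\frac{|h|}{2\sqrt V}.
$$

If $\mathcal T$ is $\mu$-admissible, composing it with $\tau_{-h}$ on a side with $V_i>0$ gives a $(\mu+h)$-admissible map. The error changes by at most $|h|/(2\sqrt{V_i})$. This proves Lipschitz continuity. ∎

## References

[1] P. Lipka-Bartosik, C. T. Chubb, J. M. Renes, M. Tomamichel and K. Korzekwa, Quantum dichotomies and coherent thermodynamics beyond first-order asymptotics, arXiv:2303.05524.

[2] D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Stat. 24, 265 (1953).

[3] F. Buscemi, D. Sutter and M. Tomamichel, An information-theoretic treatment of quantum dichotomies, Quantum 3, 209 (2019).

[4] X. Wang and M. M. Wilde, Resource theory of asymmetric distinguishability, Phys. Rev. Research 1, 033170 (2019).

[5] W. Kumagai and M. Hayashi, Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions, IEEE Trans. Inf. Theory 63, 1829 (2017).

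[6] C. T. Chubb, M. Tomamichel and K. Korzekwa, Beyond the thermodynamic limit: finite-size corrections to state interconversion rates, Quantum 2, 108 (2018).

[7] K. Korzekwa, C. T. Chubb and M. Tomamichel, Avoiding irreversibility: engineering resonant conversions of quantum resources, Phys. Rev. Lett. 122, 110403 (2019).

[8] M. Berta and Y. Yao, Strong converse exponent of quantum dichotomies, arXiv:2410.12576.

[9] B. Regula and M. Tomamichel, Rethinking quantum smooth entropies: tight one-shot analysis of quantum privacy amplification, arXiv:2603.04493.

[10] T. Sagawa, P. Faist, K. Kato, K. Matsumoto, H. Nagaoka and F. G. S. L. Brandão, Asymptotic reversibility of thermal operations for interacting quantum spin systems via generalized quantum Stein's lemma, J. Phys. A 54, 495303 (2021).

[11] N. Datta, Y. Pautrat and C. Rouzé, Second-order asymptotics for quantum hypothesis testing in settings beyond i.i.d.: quantum lattice systems and more, J. Math. Phys. 57, 062207 (2016).

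[12] M. Guţă and A. Jenčová, Local asymptotic normality in quantum statistics, Commun. Math. Phys. 276, 341 (2007).

[13] D. Goderis, A. Verbeure and P. Vets, Dynamics of fluctuations for quantum lattice systems, Commun. Math. Phys. 128, 533 (1990).

[14] K. Yamaguchi and H. Tajima, Quantifying symmetry breaking with metric adjusted quantum geometric tensors, arXiv:2609.11926.

[15] Y. Ameur, The Calderón problem for Hilbert couples, Ark. Mat. 41, 203 (2003).

[16] M. Kliesch, C. Gogolin, M. J. Kastoryano, A. Riera and J. Eisert, Locality of temperature, Phys. Rev. X 4, 031019 (2014).

[17] A. Bluhm, Á. Capel and A. Pérez-Hernández, Exponential decay of mutual information for Gibbs states of local Hamiltonians, Quantum 6, 650 (2022).

[18] M. Takesaki, *Theory of Operator Algebras I–III* (Springer, 1979–2003).

[19] J.-P. Eckmann and K. Osterwalder, An application of Tomita's theory of modular Hilbert algebras: duality for free Bose fields, J. Funct. Anal. 13, 1 (1973).

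[20] P. Faist, J. Oppenheim and R. Renner, Gibbs-preserving maps outperform thermal operations in the quantum regime, New J. Phys. 17, 043003 (2015).

[21] P. Hauke, M. Heyl, L. Tagliacozzo and P. Zoller, Measuring multipartite entanglement through dynamic susceptibilities, Nat. Phys. 12, 778 (2016).

[22] F. Hiai and M. Tsukada, Strong martingale convergence of generalized conditional expectations on von Neumann algebras, Trans. Amer. Math. Soc. 282, 791 (1984).

[23] D. Petz, Sufficient subalgebras and the relative entropy of states of a von Neumann algebra, Commun. Math. Phys. 105, 123 (1986).

[24] A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, Theory Probab. Appl. 25, 790 (1980).

[25] E. H. Lieb and D. W. Robinson, The finite group velocity of quantum spin systems, Commun. Math. Phys. 28, 251 (1972).
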